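# Deep Transfer Learning with Uniform Representations: Minimax Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Lin, Luo and Yang (2024) learn an $r$-dimensional representation from $n$ multi-domain observations in dimension $d$. Their risk combines squared prediction error, distance covariance with the domain label, and Wasserstein distance to the uniform law. We determine the minimax rate of this risk, up to a logarithmic factor, for every Hölder smoothness $\beta$ and all $2\le r<d$, when there are more than $r$ domains. The rate has up to five phases. For Lipschitz representations it is $n^{-2/(d+2)}$, the fourth power of their bound. For very smooth representations it is governed by uniformity testing, and for $r\ge4$ it saturates at $n^{-4/(r+4)}$. In particular, no method attains their stated rate when $r>\min\{8+7d/\beta,\ 10+6d/\beta\}$. We also show that learners with smooth outputs can be polynomially suboptimal even when the true representation is smooth.

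## 1 Introduction

Many representation learning methods require the learned features to follow a prescribed law, which prevents collapse and makes the coordinates independent. This device appears in supervised dimension reduction (Huang et al., 2024), Wasserstein autoencoders (Chakraborty and Bartlett, 2024) and self-supervised transfer (Jiao et al., 2025). Jiao, Lin, Luo and Yang (2024), hereafter JLLY, use it for multi-domain transfer learning. Their Theorem 1, on which their other results rest, bounds the upstream excess risk by

$$\tilde O\Big(n^{-\frac{\beta}{2(d+1+\beta)}}\,\mathbb I_{\beta\le2}+n^{-\frac{\beta}{2d+3\beta}}\,\mathbb I_{\beta>2}\Big).\tag{1}$$

We know of no sharper upper bound for this risk and of no lower bound. For the related autoencoder objective with a Wasserstein penalty, the bound of Chakraborty and Bartlett (2024) is never faster than $n^{-1/r}$, and they leave its optimality open.

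Three classical problems lie close by. Regression has squared error $n^{-2\beta/(2\beta+d)}$ (Stone, 1982). An $s$-smooth density in dimension $r\ge3$ can be estimated in $\mathcal W_1$ at rate $n^{-(s+1)/(2s+r)}$ (see Niles-Weed and Berthet, 2022). Uniformity can be tested with far fewer observations than estimation needs (Goldreich and Ron, 2000; Paninski, 2008). This remains true with a tolerant null (Acharya et al., 2015), at high confidence (Diakonikolas et al., 2018), and in Wasserstein distance (Deng et al., 2017).

A representation learner has a different task. It must *produce* a map whose law is nearly uniform, and it need not estimate the law of any given map. This raises three questions:

- (i) How far can (1) be improved?
- (ii) Does the Wasserstein penalty cost as much as estimating a distribution, or only as much as testing one?
- (iii) If the true representation is smooth, should the learned one be smooth?

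In this paper we answer these questions. First, we prove matching upper and lower bounds, which show where (1) can be improved and where it is unattainable. Second, we show that each of the three classical problems governs part of the parameter range. Testing produces two exponents that appear to be new. Attaining them requires a collision test that holds uniformly over a Hölder class, even when most cells contain no observation. Third, we prove a polynomial separation between smooth and unrestricted learners.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $U$ for the uniform law on $[0,1]^r$, and $h_\#P$ for the law of $h(X)$ when $X\sim P$. The Hellinger distance is $H(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$. A dyadic number is one of $1,\frac12,\frac14,\dots$, and sums over a scale $t$ run over dyadic numbers. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters. Throughout, $n$ is sufficiently large.

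### 2.1 Setup and loss

We observe $n$ independent copies of $(X,Y,S)\in[0,1]^d\times\mathbb R\times[p]$, where $S$ is the domain label. Let $P$ be the law of $X$. The model of JLLY is

$$\mathbb E[Y\mid X,S]=F_S^*h^*(X),\qquad h^*(X)\sim U,\qquad h^*(X)\perp\!\!\!\perp S,\tag{2}$$

with row vectors $F^*_s\in\mathbb R^{r}$. The excess risk of a pair $(F,h)$ is

$$\mathcal E(F,h)=D(F,h)+\lambda\mathcal V[h(X),S]+\tau\mathcal W_1(h_\#P,U)+\mu(\|F\|_1-\|F^*\|_1),$$

where $D(F,h)=\mathbb E(F_Sh(X)-F^*_Sh^*(X))^2$ and $\mathcal V$ is the squared distance covariance. We fix $\lambda\ge0$ and $\tau>0$, and allow $\mu\in[0,1]$ to depend on $n$.

A *learner* is any rule, possibly randomized, that returns $\hat F$ with $\max_s|\hat F_s|\le B$ and a bounded measurable map $\hat h:[0,1]^d\to\mathbb R^r$.

Put $\gamma=d/\beta$ and

$$a_1=1+\frac\gamma2,\quad a_2=1+\frac r2,\quad a_3=2+\gamma-\frac{2\gamma}r,\quad a_4=\frac{r+2+2\gamma}4,\quad a_5=\frac{r+4+\gamma}4 .$$

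Our target rate is

$$\epsilon=n^{-1/a},\qquad a=\begin{cases}a_1,&\gamma\ge r,\\ a_2,&r/2\le\gamma<r,\\ \max\{a_3,a_4,a_5\},&\gamma<r/2.\end{cases}\tag{3}$$

### 2.2 Function classes and measures

**Hölder class.** Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. A function belongs to $\mathcal H^\beta(B)$ if its derivatives of order at most $\lfloor\beta\rfloor$ are bounded by $B$ on $[0,1]^d$, and those of top order are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $B$. Take all maps with $r$ components in $\mathcal H^\beta(B)$, and clip their values to $[0,1]^r$. Let $\mathcal N_b$ be a minimal $b$-net of the resulting set for the norm $\sup_x|\cdot|_\infty$.

**Distance covariance.** Let $\Psi(z)=e^{\mathrm i\langle\cdot,z\rangle}-1$, viewed in the weighted $L^2$ space that defines distance covariance (Székely et al., 2007). Then

$$\langle\Psi(z),\Psi(z')\rangle=|z|+|z'|-|z-z'|,\qquad \mathcal V[Z,S]^{1/2}=\big\|\mathbb E[\Psi(Z)\otimes(\Psi(S)-\mathbb E\Psi(S))]\big\|.\tag{4}$$

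We write $\hat{\mathcal V}$ for $\mathcal V$ evaluated at the empirical law.

**Random rounding.** For dyadic $t$, let $G_t=(t\mathbb Z)^r\cap[0,1]^r$ and

$$\varphi_{t,j}(z)=\prod_{l=1}^r(1-|z_l-j_l|/t)_+,\qquad R_tQ=\sum_{j\in G_t}\Big(\int\varphi_{t,j}\,dQ\Big)\delta_j .$$

The functions $\varphi_{t,j}$, $j\in G_t$, sum to one on the cube. Thus $R_t$ is a Markov kernel that moves points by at most $\sqrt r\,t$. Multilinear interpolation on a finer grid reproduces $\varphi_{t,j}$, so $R_tR_{t'}=R_t$ for $t'\le t$.

### 2.3 The estimator

Since only constants are affected, suppose that $6n$ observations are available. Two subsamples of size $n$ give empirical covariate laws $P_n$ and $P_n'$. From the remainder we form two independent Poisson processes $\Phi,\Phi'$ with intensity $nP$. This fails with probability at most $e^{-cn}$.

Let $L=\log n$, and let $\eta$ be the largest dyadic number at most $\sqrt\epsilon$.

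- In **Case I**, $\gamma\ge r/2$, set $\rho=\eta$.
- In **Case II**, $\gamma<r/2$, set $\rho=\epsilon$, and let $t_0\ge\eta$ be the largest dyadic number at most $\epsilon^{\gamma/r}$.

Define the collision statistic

$$T_t(h)=t^{-r}\sum_{j\in G_t}\Big(\frac1n\int\varphi_{t,j}(h)\,d\Phi-\int\varphi_{t,j}\,dU\Big)\Big(\frac1n\int\varphi_{t,j}(h)\,d\Phi'-\int\varphi_{t,j}\,dU\Big).$$

The constants $C_1,C_2,C_3$ below are chosen large, in that order. If a step cannot be carried out, return $(0,0)$.

**Algorithm 1 (upstream training).**

1. *Screen.* In Case I, keep $h\in\mathcal N_\rho$ if $\mathcal W_2(R_\eta h_\#P_n,U)\le C_1\sqrt\epsilon$. In Case II, keep $h\in\mathcal N_\rho$ if the following hold for every dyadic $t\in[\eta,t_0]$:
   - (T1) For every $j\in G_t$, each of $\Phi,\Phi'$ has at most $\Lambda_t=C_1L(1+nt^r)$ points in $\{|h-j|_\infty\le4t\}$.
   - (T2) $T_t(h)\le C_2L(\epsilon/t)^2$.
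2. *Fit.* Over kept $h$ and $F\in(n^{-1}\mathbb Z)^{pr}$ with $\max_s|F_s|\le B$, minimize on the first subsample
$$\frac1n\sum_i(Y_i-F_{S_i}h(X_i))^2+\lambda\hat{\mathcal V}[h(X),S]+\frac\mu4\|F\|_1 .$$
Call the minimizer $(\hat F,\tilde h)$.
3. *Estimate the law.* In Case I, let $\tilde q=R_\eta\tilde h_\#P_n'$. In Case II, let $\tilde q$ minimize $\sum_{t>t_0}t\|R_t\tilde q-R_t\tilde h_\#P_n'\|_1$ among laws on $G_\eta$ satisfying
$$H(R_t\tilde q,R_tU)\le C_3\sqrt L\,\epsilon/t\quad\text{for all dyadic }t\in[\eta,t_0].\tag{5}$$
4. *Transport.* Let $\Pi$ be the kernel of a $\mathcal W_2$-optimal coupling from $\tilde q$ to $U$, with $\Pi(j,\cdot)=U$ where $\tilde q_j=0$. Represent "$R_\eta$ followed by $\Pi$" as $z\mapsto\Gamma(z,\omega)$, with $\omega$ uniform on $[0,1]$. Partition $[0,1]^d$ into cubes $A$ on which every member of $\mathcal H^\beta(B)$ varies by at most $n^{-4}$. Draw independent seeds $\omega_A$, and return $\hat F$ and
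$$\hat h(x)=\Gamma(\tilde h(x),\omega_A),\qquad x\in A.$$

Once the seeds are drawn, $\hat h$ is an ordinary function of $x$ alone. Step 4 adapts jittered transport post-processing from fair regression (Chzhen et al., 2020) and the purification idea of Dvoretzky et al. (1951).

## 3 Main results

### 3.1 Result for arbitrary learners

**Assumption 1.** Fix $2\le r<d$, $p\ge1$, $\beta>0$ and $B\ge3$.

- (A1) Model (2) holds, and $|Y|\le B$.
- (A2) $\max_s|F_s^*|\le B$, and each component of $h^*$ lies in $\mathcal H^\beta(B)$.
- (A3) $X\perp\!\!\!\perp Y\mid h^*(X)$, both within each domain and in the pooled population.

**Remark 1.** These are the conditions that JLLY place on the upstream data. As in their paper, $P$ need not have a density. Our upper bound does not use (A3). Our lower bounds respect it, and their vectors $F_s^*$ have at most three nonzero entries. All suprema below are over Assumption 1.

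**Theorem 1 (Minimax upstream excess risk).** *Let $a$ be given by (3).*

*(a) For every $p\geq 1$ and $\mu\in[0,1]$, Algorithm 1 satisfies*
$$\sup\mathbb E\,\mathcal E(\hat F,\hat h)\le Cn^{-1/a}(\log n)^{3/2}.$$
*The logarithm can be dropped if $r\ge3$ and $\beta\le2d/r$.*

*(b) Suppose that $p>r$ or $\beta\le d/r$. There is $c>0$ such that, for $\mu\le cn^{-1/a}$, every learner satisfies*
$$\sup\mathbb E\,\mathcal E(\hat F,\hat h)\ge cn^{-1/a}.$$

The restriction on $\mu$ only controls the $\ell_1$ term, which can be negative. For $r\ge9$, all five phases occur:

| Smoothness | Minimax rate | Source of difficulty |
|---|---|---|
| $\beta\le\frac dr$ | $n^{-\frac{2\beta}{2\beta+d}}$ | regression |
| $\frac dr\le\beta\le\frac{2d}r$ | $n^{-\frac2{r+2}}$ | estimating the law at scale $\eta$ |
| $\frac{2d}r\le\beta\le\frac{2d(r-4)}{r(r-6)}$ | $n^{-\frac{\beta}{2\beta+d-2d/r}}$ | estimating the law at scale $t_0$ |
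| $\frac{2d(r-4)}{r(r-6)}\le\beta\le\frac d2$ | $n^{-\frac{4\beta}{(r+2)\beta+2d}}$ | testing between maps at distance $\epsilon$ |
| $\beta\ge\frac d2$ | $n^{-\frac{4\beta}{(r+4)\beta+d}}$ | testing between maps at distance $\sqrt\epsilon$ |

**Remark 2.** Moving the output by $\sqrt\epsilon$ costs only order $\epsilon$ in squared loss, so finer irregularities of its law can be erased by noise. Coarser irregularities must either be estimated and corrected, or be avoided by testing. For the second route, a union bound over $\mathcal N_\epsilon$ with the optimal test of Diakonikolas et al. (2018) would need at least $\epsilon^{-a_4-1/2}$ observations. Lemma 5 removes this loss by chaining the collision statistic.

**Corollary 1 (Comparison with JLLY).** *Let $r_0=\min\{8+7d/\beta,\ 10+6d/\beta\}$.*

- *If $r<r_0$, Algorithm 1 improves on (1) by a power of $n$.*
- *If $r>r_0$ and $p>r$, no learner attains (1) uniformly over Assumption 1. This holds for every $\mu$ of order at most (1), including $\mu=0$ and the choice in Theorem 2 of JLLY.*

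**Remark 3.** For $\beta=1$, the minimax rate is $n^{-2/(d+2)}$, against $n^{-1/(2(d+2))}$ in (1). For $(d,r,\beta)=(200,100,20)$, it is $n^{-2/61}$, which is slower than the $n^{-1/23}$ asserted in (1). Theorem 1 of JLLY therefore cannot hold in its stated generality. Its proof bounds the error of approximating Lipschitz critics by $K_2^{-\beta/(r+1)}$, where $K_2$ is the critic's norm constraint. The approximation theorem quoted there gives this exponent for $\beta$-smooth functions only.

### 3.2 Result for smooth learners

The output of Algorithm 1 oscillates rapidly. Some roughness is necessary.

**Theorem 2 (Cost of a smooth output).** *Let $p>r$, fix $\beta'>1$ and $B'<\infty$, and put $a_0=(r+\min\{r,\gamma\})/2$. There is $c>0$ such that, for $\mu\le cn^{-1/a_0}$, every learner whose output has components in $\mathcal H^{\beta'}(B')$ satisfies*
$$\sup\mathbb E\,\mathcal E(\hat F,\hat h)\ge cn^{-1/a_0}.$$
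*Moreover, $a_0>a$ whenever $r\ge5$ and $\beta>d/(2r-2)$.*

**Remark 4.** For $\beta>1$, this covers every learner that searches the class containing the truth. As $\beta\to\infty$, such learners are limited to $n^{-2/r}$, while unrestricted learners approach $n^{-4/(r+4)}$. For large $r$, smoothness of the output costs almost half of the exponent.

## 4 Conclusion

We have determined the minimax rate of the upstream risk of JLLY. Their bound can be improved substantially for rough representations, and it is unattainable for sufficiently smooth representations of dimension $r\ge9$.

Algorithm 1 uses exhaustive search, and we do not claim that their neural network estimator attains the same rates. When $\beta>d/r$, we leave open the sharp rate for $p\le r$, and for covariates with a bounded density.

## References

- Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*.
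- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* 66.
- Chakraborty, S. and Bartlett, P. L. (2024). A statistical analysis of Wasserstein autoencoders for intrinsically low-dimensional data. arXiv:2402.15710.
- Chzhen, E., Denis, C., Hebiri, M., Oneto, L. and Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.
- Deng, S., Li, W. and Wu, X. (2017). Wasserstein identity testing. arXiv preprint.
- Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.
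- Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*.
- Huang, J., Jiao, Y., Liao, X., Liu, J. and Yu, Z. (2024). Deep dimension reduction for supervised representation learning. *IEEE Trans. Inform. Theory* 70.
- Jiao, Y., Lin, H., Luo, Y. and Yang, J. Z. (2024). Deep transfer learning: model framework and error analysis. arXiv:2410.09383.
- Jiao, Y., Ma, W., Sun, D., Wang, H. and Wang, Y. (2025). Bringing generative learning to representation learning: self-supervised transfer learning as distribution matching. arXiv:2502.14424.
- Kingman, J. F. C. (1993). *Poisson Processes*. Oxford.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
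- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

---

# Supplementary Material

Section A proves the upper bound. Section B proves the lower bounds and Corollary 1. Section C states the quoted results (C1)–(C5).

## A Proof of the upper bound

Put $N=\rho^{-\gamma}$. By (C1), $\log|\mathcal N_\rho|\lesssim N$. In Case I we have $a=\max\{a_1,a_2\}$, and in Case II we have $a\ge a_3\ge1+\gamma$. Hence

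$$L\lesssim N\lesssim n\epsilon\ \text{ in both cases},\qquad \eta^{-r}\lesssim n\epsilon\ \text{ in Case I}.\tag{6}$$

Since $h^*(X)$ lies in the unit cube almost surely, there is $h^\circ\in\mathcal N_\rho$ with $|h^\circ-h^*|_\infty\le\rho$ $P$-almost surely.

### A.1 Rounding, transport and distance covariance

The first lemma is a version of the multiscale bound that goes back to Dudley (1969).

**Lemma 1.** *For laws $q,q'$ on $G_\eta$, $\ \mathcal W_1(q,q')\le C\sum_{\eta\le t\le1}t\|R_tq-R_tq'\|_1$.*

*Proof.* Let $g$ be 1-Lipschitz with $g(0)=0$. Put $\nu=q-q'$ and $g_t=\sum_jg(j)\varphi_{t,j}$. Since $R_{2t}=R_{2t}R_t$,

$$\int g\,d(R_t\nu-R_{2t}\nu)=\int(g-g_{2t})\,dR_t\nu\le2\sqrt r\,t\|R_t\nu\|_1 .$$

Sum over $\eta\le t\le\frac12$, and use $R_\eta\nu=\nu$ and $\int g\,dR_1\nu\le\sqrt r\|R_1\nu\|_1$. ∎

The next lemma shows that applying an estimated transport plan adds only a second-order error. It needs no regularity of the plan.

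**Lemma 2.** *Let $q,\tilde q$ be laws on $G_\eta$, and define $\Pi$ from $\tilde q$ as in Step 4. Put $H=H(q,\tilde q)$, $W=\mathcal W_2(\tilde q,U)$ and $v_j^2=\int|y-j|^2\,\Pi(j,dy)$. Then*

1. $\sum_jq_jv_j^2\le2W^2+2rH^2$;
2. $\mathcal W_1(q\Pi,U)\le\mathcal W_1(q,\tilde q)+C(W^2+H^2)$;
3. $\mathcal W_2(q,U)\le C(W+H)$.

*Proof.* Part 1 follows from $q_j\le2\tilde q_j+2(\sqrt{q_j}-\sqrt{\tilde q_j})^2$ and $v_j^2\le r$.

For part 2, let $g$ be 1-Lipschitz. We have $\tilde q\Pi=U$ and $|\Pi g(j)-g(j)|\le v_j$, so

$$\int g\,d(q\Pi-U)\le\mathcal W_1(q,\tilde q)+\sum_jv_j|q_j-\tilde q_j|\le\mathcal W_1(q,\tilde q)+H\Big(2\sum_jv_j^2(q_j+\tilde q_j)\Big)^{1/2}.$$

Now apply part 1.

For part 3, let $f$ be the density of $q\Pi$. Data processing gives $\int(\sqrt f-1)^2\le H^2$. Therefore $m:=\int(f-4)_+\le4H^2$. The density $f_1=\min(f,4)+m$ satisfies

$$\mathcal W_2^2(f,f_1)\le rm,\qquad \int(f_1-1)^2\le\int(\min(f,4)-1)^2\le9H^2 .$$

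By (C2), $\mathcal W_2(q\Pi,U)\le CH$. Part 1 bounds $\mathcal W_2(q,q\Pi)$. ∎

**Lemma 3.** *Let $Z,V$ take values in $[0,1]^r$ and be defined jointly with $S$. If $V\sim U$, then*
$$\big|\mathcal V[Z,S]^{1/2}-\mathcal V[V,S]^{1/2}\big|^2\le C\,\mathbb E|Z-V|^2 .$$

*Proof.* Let primes denote an independent copy. By (4), the left side is at most

$$\big\|\mathbb E[(\Psi(Z)-\Psi(V))\otimes(\Psi(S)-\mathbb E\Psi(S))]\big\|^2\le C\,\mathbb E|\Delta|,$$

where $\Delta=|Z-V'|+|V-Z'|-|Z-Z'|-|V-V'|$.

Put $v=|Z-V|$, $v'=|Z'-V'|$ and $\ell=|V-V'|$. If $\ell\ge2(v+v')$, the bound $1/|y|$ on the Hessian of $|y|$ gives $|\Delta|\le2vv'/\ell$. Otherwise $|\Delta|\le2\min(v,v')\le8vv'/\ell$. Hence $\mathbb E|\Delta|\le8\mathbb E[v^2/\ell]$. Finally, $\sup_y\mathbb E|y-V'|^{-1}<\infty$ because $r\ge2$. ∎

### A.2 Statistical errors of the screening step

General inequalities for degenerate U-statistics (Giné et al., 2000) contain terms of order $u^{3/2}$ and $u^2$ at confidence $1-e^{-u}$. These are too large for our purpose. Condition (T1) lets us remove them.

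**Lemma 4.** *Let $\Lambda\ge1$, and let $E_j$ be finitely many disjoint sets with $m_j:=nP(E_j)\le2\Lambda$. Given $|f_j|,|f_j'|\le1_{E_j}$, put $A_j=\int f_j\,d(\Phi-nP)$ and $A_j'=\int f_j'\,d(\Phi'-nP)$. For $u>0$, with probability at least $1-2e^{-u}$, either $\max_j\Phi'(E_j)>\Lambda$ or*

$$\Big|\sum_jA_jA_j'\Big|\le C\Big(\sqrt{u\textstyle\sum_jm_j^2}+\Lambda u\Big).$$

*Proof.* We may assume that all $m_j>0$. If $\Phi'(E_j)\le\Lambda$, then $A_j'$ equals $\bar A_j:=A_j'1\{|A_j'|\le3\Lambda\}$. The products $A_j\bar A_j$ are independent. By Chernoff's bound, it suffices to prove

$$\mathbb E e^{\theta A_j\bar A_j}\le e^{Cm_j^2\theta^2}\qquad\text{for }|\theta|\le1/(10\Lambda).$$

Drop the index $j$, and put $Z=\min\{A'^2/m,|A'|\}$. By (C4), $\mathbb P(Z\ge z)\le2e^{-z/4}$, so $\mathbb Ee^{Z/8}\le3$. The restrictions on $\theta$, $m$ and $\bar A$ give $m\theta^2\bar A^2\le Z/16$. Conditioning on $\Phi'$ and using (C4), we obtain

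$$\mathbb Ee^{\theta A\bar A}\le\mathbb Ee^{m\theta^2\bar A^2}\le1+m\theta^2\,\mathbb E[A'^2e^{Z/16}].$$

It remains to bound the last expectation by $Cm$. If $m\ge1$, use Cauchy–Schwarz and $\mathbb EA'^4\le3m^2+m$. If $m<1$, use $|A'|\le K+m$ with $K\sim\mathrm{Poisson}(m)$, together with $\mathbb E[(K+m)^2e^{K+m}]\le Cm$. ∎

**Lemma 5.** *With probability at least $1-C/n$, Step 1 keeps $h^\circ$, and every kept $h$ satisfies*

- *in Case I, $\mathcal W_2^2(R_\eta h_\#P,U)\le C\epsilon$;*
- *in Case II, $H^2(R_th_\#P,R_tU)\le CL(\epsilon/t)^2$ for all dyadic $t\in[\eta,t_0]$.*

*Proof in Case I.* The law $R_\eta h_\#P_n$ is the conditional mean of the empirical law of the randomly rounded points $h(X_i)$. Since $H^2$ is convex, (C3) and Jensen's inequality give

$$\mathbb E\exp\{nH^2(R_\eta h_\#P_n,R_\eta h_\#P)/2\}\le2^{|G_\eta|}.\tag{7}$$

By (6) and a union bound, this squared distance is at most $C\epsilon$ for all $h\in\mathcal N_\rho$, with probability at least $1-1/n$. Lemma 2(3) gives the claim for kept $h$. Also $\mathcal W_2(R_\eta h^\circ_\#P,U)\le2\sqrt r\,\eta$. Lemma 2(3), with the two laws interchanged, shows that $h^\circ$ is kept.

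*Proof in Case II.* There are $O(L)$ scales, so it suffices to treat one scale $t$ with failure probability $O(Ln^{-2})$. Write $k=t^{-r}$, $\alpha=\epsilon/t$, $\Lambda=\Lambda_t$ and $\varphi_j=\varphi_{t,j}$.

**Step 1: sample size conditions.** We have

$$\frac Nn\lesssim\alpha^2,\qquad\frac{\sqrt{kN}}n\lesssim\alpha,\qquad\frac{\sqrt{kt^{-\gamma}}}n\lesssim\alpha^2 .$$

The first inequality is hardest at $t=t_0$, where it follows from $a\ge a_3$. The second is hardest at $t=\eta$, where it follows from $a\ge a_4$. The third compares powers of $t$, so only the endpoints matter. At $\eta$ it follows from $a\ge a_5$. At $t_0$ it follows from the first, since there $k\asymp N\ge t^{-\gamma}$. Consequently

$$\frac{k\Lambda N}{n^2}\lesssim L\alpha^2,\qquad\frac bt\,\frac{\sqrt{kb^{-\gamma}}}n\lesssim\alpha^2\quad\text{for }\epsilon/2\le b\le t,\tag{8}$$

where the second bound is again checked at the endpoints.

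**Step 2: the chain.** Let $b_l=2^{-l}t$, and let $l_*$ be the first index with $b_l\le\epsilon$. For $h\in\mathcal N_\epsilon$, let $h_l$ be a nearest point of $\mathcal N_{b_l}$ when $l<l_*$, and let $h_{l_*}=h$. Define

$$E_j=\{|h_0-j|_\infty\le3t\},\qquad m_j=nP(E_j),\qquad J=\{j:m_j>2\Lambda\}.$$

These objects depend only on $h_0$. We have $\varphi_j(h_l)\le1_{E_j}$ for all $l$, and $E_j\subset\{|h-j|_\infty\le4t\}$. Reducing $j/t$ modulo 7 splits the sets $E_j$ into $7^r$ classes of disjoint sets.

Put $q_j=\int\varphi_j(h)\,dP$ and $\pi_j=\int\varphi_j\,dU\in[2^{-r}/k,1/k]$. Let

$$M=k\sum_{j\notin J}(q_j-\pi_j)^2,\qquad \xi_j(g)=\frac1n\int\varphi_j(g)\,d(\Phi-nP),$$

and define $\xi_j'$ from $\Phi'$ in the same way. The bounds in Steps 3–5 hold simultaneously for all $h$ satisfying (T1).

**Step 3: heavy cells.** Within each class, the union of the $E_j$ with $j\in J$ has a Poisson count, with mean $m$ say. Under (T1), this count is at most $m/2$. By (C4), that has probability at most $2e^{-m/16}$. A union bound over $h_0$ and the classes gives

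$$\sum_{j\in J}m_j\le CN.\tag{9}$$

For $j\in J$, we have $q_j,\pi_j\le m_j/n$. Hence

$$H^2(R_th_\#P,R_tU)\le CN/n+2^rM.\tag{10}$$

The term of $T_t(h)$ indexed by $j\in J$ has the form $k(y-\pi_j)(y'-\pi_j)$ with $0\le y,y'\le\Lambda/n$. It is therefore at least $-2\Lambda/n\ge-m_j/n$. By (9), these terms sum to at least $-CN/n$. The remaining terms sum to

$$T^{\rm light}=M+k\sum_{j\notin J}(q_j-\pi_j)\big(\xi_j(h)+\xi_j'(h)\big)+k\sum_{j\notin J}\xi_j(h)\xi_j'(h).\tag{11}$$

**Step 4: linear terms.** Let $f=k\sum_{j\notin J}(q_j-\pi_j)\varphi_j(h)$. For $j\notin J$, both $q_j$ and $\pi_j$ are at most $2\Lambda/n$. Since $\sum_j\varphi_j=1$,

$$|f|\le2k\Lambda/n,\qquad\int f^2dP\le k^2\sum_{j\notin J}(q_j-\pi_j)^2q_j\le2k\Lambda M/n .$$

By (C4), a union bound over $\mathcal N_\epsilon$, and (8), the middle term of (11) has absolute value at most

$$C\sqrt{Mk\Lambda N}/n+Ck\Lambda N/n^2\le M/4+CL\alpha^2 .$$

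**Step 5: the degenerate term.** We have $1_{E_j}\le\sum_{|i-j|_\infty\le5t}\varphi_i(h)$. For $j\notin J$, this gives $m_j\le\sum_{|i-j|_\infty\le5t}\min\{nq_i,2\Lambda\}$. By (9),

$$\Sigma:=\sum_{j\notin J}m_j^2\lesssim n^2\sum_{i\notin J}q_i^2+\Lambda\sum_{i\in J}m_i\lesssim\frac{n^2(1+M)}k+\Lambda N .$$

Write $\xi_j(h)\xi_j'(h)$ as $\xi_j(h_0)\xi_j'(h_0)$ plus

$$\sum_{l=1}^{l_*}\Big\{[\xi_j(h_l)-\xi_j(h_{l-1})]\,\xi_j'(h_l)+\xi_j(h_{l-1})\,[\xi_j'(h_l)-\xi_j'(h_{l-1})]\Big\}.$$

Here $|\varphi_j(h_l)-\varphi_j(h_{l-1})|\le3r(b_l/t)1_{E_j}$. There are at most $\exp(Cb_l^{-\gamma})$ triples $(h_0,h_{l-1},h_l)$.

Apply Lemma 4 to each root $h_0$, each triple and each class, taking for $u$ a large multiple $u_l$ of $b_l^{-\gamma}$. Note that $L\lesssim u_l\lesssim N$, and that (T1) excludes the first alternative of the lemma. The last term of (11) is then bounded in absolute value by

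$$\frac{Ck}{n^2}\sum_{l=0}^{l_*}\frac{b_l}t\big(\sqrt{\Sigma u_l}+\Lambda u_l\big)\lesssim\sum_{l=0}^{l_*}\frac{b_l}t\Big(\frac{\sqrt{ku_l(1+M)}}n+\frac{k\Lambda N}{n^2}\Big)\lesssim L\alpha^2\sqrt{1+M}.$$

The last inequality uses (8), $l_*\lesssim L$ and $\sum_lb_l\le2t$. Since $L\alpha^2\le4L\epsilon\to0$, Steps 4 and 5 give

$$|T^{\rm light}-M|\le M/2+CL\alpha^2 .\tag{12}$$

**Step 6: conclusion.** If $h$ is kept, then (T2), Step 3 and (12) give $M\le CL\alpha^2$. The Hellinger bound follows from (10).

For $h^\circ$, uniformity of $h^*(X)$ gives $nP(|h^\circ-j|_\infty\le4t)\le10^rn/k\le\Lambda/2$. Thus $J=\varnothing$. By (C4), (T1) holds with probability at least $1-n^{-2}$ when $C_1$ is large. Moreover,

$$|q_j-\pi_j|\le\int|\varphi_j(h^\circ)-\varphi_j(h^*)|\,dP\le r\alpha(4t)^r,$$

so $M\le C\alpha^2$. By (12), $h^\circ$ satisfies (T2) when $C_2$ is large. ∎

### A.3 Proof of Theorem 1(a)

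**The fitted pair.** The variable $(Y-F_Sh(X))^2-(Y-F_S^*h^*(X))^2$ is bounded, with mean $D=D(F,h)$ and second moment at most $CD$. Use Bernstein's inequality, (6) and a union bound. With probability at least $1-1/n$, its empirical mean lies in $[D/2-C\epsilon,\ 2D+C\epsilon]$ for every grid point $F$ and every $h\in\mathcal N_\rho$.

Next apply the bounded differences inequality to the deviations of the empirical means of $\Psi(h(X))$, $\Psi(S)$ and their tensor product. With probability at least $1-1/n$, we get $|\hat{\mathcal V}^{1/2}-\mathcal V^{1/2}|\le C\sqrt{N/n}\le C\sqrt\epsilon$ on all of $\mathcal N_\rho$.

We work on these events and that of Lemma 5. The complement contributes $O(1/n)$, because $\mathcal E$ is bounded.

Round $F^*$ toward zero to a grid point $F^\circ$. Then $\|F^\circ\|_1\le\|F^*\|_1$ and $D(F^\circ,h^\circ)\le C\epsilon$. Lemma 3 with $V=h^*(X)$ gives $\mathcal V[h^\circ(X),S]\le C\epsilon$. Comparing $(\hat F,\tilde h)$ with $(F^\circ,h^\circ)$ in Step 2 of the algorithm, and multiplying by four, yields

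$$2D(\hat F,\tilde h)+2\lambda\mathcal V[\tilde h(X),S]+\mu(\|\hat F\|_1-\|F^*\|_1)\le C\epsilon.\tag{13}$$

**The estimated law.** Condition on the data used so far, and put $q=R_\eta\tilde h_\#P$. Let $\epsilon'=\epsilon$ in Case I with $r\ge3$, and $\epsilon'=L^{3/2}\epsilon$ otherwise. We claim that

$$\mathbb E\big[\mathcal W_1(q,\tilde q)+H^2(q,\tilde q)+\mathcal W_2^2(\tilde q,U)\big]\le C\epsilon'.\tag{14}$$

By Cauchy–Schwarz, $\mathbb E\|R_t\tilde h_\#P_n'-R_tq\|_1\le Ct^{-r/2}n^{-1/2}$ for $t\ge\eta$.

In Case I, Lemma 1 bounds the first term of (14) by $C\sum_{t\ge\eta}t^{1-r/2}n^{-1/2}$. This is at most $C\epsilon'$ because $a\ge a_2$. The second term is bounded by (7) and (6). The third is then bounded by Lemmas 2(3) and 5.

In Case II, Lemma 5 shows that $q$ satisfies (5). By Lemma 1, the inequality $\|Q-Q'\|_1\le2H(Q,Q')$, and the minimality of $\tilde q$,

$$\mathbb E\mathcal W_1(q,\tilde q)\lesssim L^{3/2}\epsilon+\sum_{t>t_0}t^{1-r/2}n^{-1/2}\lesssim\epsilon',$$

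where we used $a\ge a_3$. Condition (5) at $t=\eta$ puts both $q$ and $\tilde q$ within $C\sqrt{L\epsilon}$ of $R_\eta U$ in Hellinger distance. Since $\mathcal W_2(R_\eta U,U)\le\sqrt r\,\eta$, Lemma 2(3) completes the proof of (14).

**The output.** Lemma 2 and (14) imply

$$\mathbb E\big[\mathcal W_1(q\Pi,U)+\|\hat h-\tilde h\|^2_{L^2(P)}+\mathcal W_2^2(\tilde h_\#P,U)\big]\le C\epsilon'.\tag{15}$$

Each cube $A$ of Step 4 is mapped by $h^*$ into a cube of side $n^{-4}$, so $P(A)\le n^{-4r}$. Partition $[0,1]^r$ into $n^r$ cubes $A'$ of side $1/n$. With respect to the seeds, $P(\hat h\in A')$ has mean $q\Pi(A')$ and variance at most $\sum_AP(A)^2\le n^{-4r}$. Hence $\mathbb E\mathcal W_1(\hat h_\#P,q\Pi)\le C/n$, and so $\mathbb E\mathcal W_1(\hat h_\#P,U)\le C\epsilon'$.

For the prediction error, $D(\hat F,\hat h)\le2D(\hat F,\tilde h)+2B^2\|\hat h-\tilde h\|^2_{L^2(P)}$. Finally, couple $V\sim U$ optimally with $\tilde h(X)$ and apply Lemma 3 twice:

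$$\mathcal V[\hat h(X),S]\le2\mathcal V[\tilde h(X),S]+C\|\hat h-\tilde h\|_{L^2(P)}^2+C\mathcal W_2^2(\tilde h_\#P,U).$$

Adding these bounds and using (13) and (15) gives $\mathbb E\,\mathcal E(\hat F,\hat h)\le C\epsilon'$. ∎

## B Proofs of the lower bounds

The symbols $N,k,t,b$ are defined afresh in this section. All hypotheses below have $\|F^*\|_1\le3p$. By the restriction on $\mu$, it suffices to bound $\mathbb E[D+\mathcal W_1]$ from below. We use Bayes risks, so we may assume that the learner is deterministic. The response always takes the values $\pm B$, with conditional mean given by (2).

### B.1 Perturbations that preserve uniformity

Write $x=(z,w)\in[0,1]^r\times[0,1]^{d-r}$. A *sheet* is a set on which $w$ is constant, and densities on sheets are taken with respect to $dz$. The *base* is the sheet $w=0$.

Fix distinct $w^\pm\in(0,1)^{d-r}$. Fix a smooth $\phi$, compactly supported in $(0,1)^d$, that equals $\pm1$ on $[\frac14,\frac34]^r\times\{w^\pm\}$. Divide $[0,1]^d$ into $N=\delta^{-d}$ cubes of dyadic side $\delta$. Rescaling to cube $i$ gives a function $\phi_i$ and two sheets $Z_i\times\{w_i^\pm\}$. For $\theta\in\{\pm1\}^N$, let

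$$h_\theta(x)=z+b\sum_i\theta_i\phi_i(x)\,e_1,\qquad 0<b\le c_0N^{-1/\gamma}=c_0\delta^\beta.\tag{16}$$

For small $c_0\le\frac14$, the components of $h_\theta$ lie in $\mathcal H^\beta(B)$. On the base, $h_\theta(z,0)=z$. The two sheets of cube $i$ are shifted in opposite directions, and changing $\theta_i$ interchanges the directions.

**Lemma 6.** *For every $p\ge1$, every learner satisfies $\sup\mathbb ED\ge cn^{-1/a_1}$.*

*Proof.* Take $\delta\le\frac14$. Use the $N/2$ cubes whose first coordinate lies in $[\frac14,\frac34]$, and let $E$ be the union of their sets $Z_i$. Each such $Z_i$ belongs to $\delta^{r-d}$ of these cubes. Let $P$ have density $\delta^{d-r}/4$ on each of their sheets, and density

$$1-\tfrac141_E(z-be_1)-\tfrac141_E(z+be_1)$$

on the base. Then $(h_\theta)_\#P=U$ for every $\theta$. Take $S$ independent of $X$ and $F_s^*=e_1^\top$. Assumption 1 holds.

Changing $\theta_i$ changes the regression function by $2b$ on a set of mass $2^{-r-1}/N$. The Kullback–Leibler divergence between the two samples is at most $Cnb^2/N$. Choose $N\asymp n^{\gamma/(2+\gamma)}$ and $b=cN^{-1/\gamma}$. Then (C5) gives $\sup\mathbb ED\gtrsim b^2\asymp n^{-1/a_1}$. ∎

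### B.2 Hypotheses that the labels cannot distinguish

Now let $p>r$. Choose a dyadic $t$, an amplitude $\sigma\in(0,1]$ and $b$ as in (16), such that

$$k:=(2t)^{-r}\ge N,\qquad b\le t/4.\tag{17}$$

The distinct sets $Z_i$ are tiled by $k$ cells $K_j$ of side $t$. Assign each cell to a cube $i=i(j)$ with $K_j\subset Z_i$, so that every cube receives $k/N$ cells.

Fix a smooth nonzero $\psi$, supported in $(-\frac14,\frac14)^r$, with $\int\psi=0$ and $|\psi|\le\frac1{16}$. Let $z_j$ be the center of $K_j$. Put $\psi_j(z)=\psi((z-z_j)/t)$ and $\chi_j(z)=1\{|z-z_j|_\infty\le t/4\}$.

For $u\in\{\pm1\}^k$, define $P_{\theta,u}$ by the following densities over $z\in K_j$, where $i=i(j)$:

$$\begin{array}{ll}
\frac18\chi_j(z)+\sigma u_j\psi_j(z)&\text{on }w=w_i^+,\\[2pt]
\frac18\chi_j(z)&\text{on }w=w_i^-,\\[2pt]
1-\frac18\chi_j(z-be_1)-\frac18\chi_j(z+be_1)-\sigma u_j\psi_j(z-\theta_ibe_1)&\text{on }w=0 .
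\end{array}$$

Outside the cells, $P_{\theta,u}$ has density one on the base. After the shifts in (16), the three densities sum to one. Hence $(h_\theta)_\#P_{\theta,u}=U$. The total mass over each cell is $t^r$, whatever $(\theta,u)$ is.

Let $S$ be uniform on $[p]$. Put $v_0=v_r=0$ and $v_s=e_s$ for $0<s<r$.

- In domains $s\le r$, let $X$ be uniform on the base, and let $F_s^*=(e_r+v_s-v_{s-1})^\top$.
- In domains $s>r$, let $X\sim P_{\theta,u}$, and let $F_s^*=e_r^\top$.

With $h^*=h_\theta$, conditions (A1) and (A2) hold, as does sufficiency within each domain. The rows $F^*_1,\dots,F^*_r$ form a basis with average $e_r^\top$. Thus $\mathbb E[Y\mid X]=e_r^\top h^*(X)$, which gives pooled sufficiency because $Y$ is binary. Also $\mathbb E[Y\mid X,S]=F_S^*z$, so given $(X,S)$ the labels carry no information about $(\theta,u)$.

We use two priors, with $c_1$ a small constant.

- **Prior I.** Here $N=k$, $\sigma=1$, $u\equiv1$, and $\theta$ is uniform. We require $n(b/t)^2\le c_1k$.
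- **Prior II.** Here $(\theta,u)$ is uniform. We require $n\sigma^2\le c_1k$ and $n^2\sigma^4(b/t)^2\le c_1kN$.

Under Prior I, let $\omega_j$ be the smaller of the two posterior probabilities of $\theta_{i(j)}$. Under Prior II, let it be the smallest of the four posterior probabilities of $(\theta_{i(j)},u_j)$.

**Lemma 7.** *Under either prior, $\mathbb E\omega_j\ge1/8$.*

*Proof.* Let $i=i(j)$. The conditional laws of the data, given the two or four values in question, satisfy $\mathbb E\omega_j\ge\frac14\int\min dQ$. It therefore suffices to show that these laws are pairwise within $1/6$ in total variation. We use Pinsker's inequality and convexity of the divergence.

The densities are at least $1/16$ wherever they depend on $(\theta,u)$. Under Prior I, changing $\theta_i$ therefore gives divergence at most $Cn(b/t)^2/k\le Cc_1$. Under Prior II, changing $u_j$ gives divergence at most $Cn\sigma^2/k\le Cc_1$. By the triangle inequality, it remains to compare $\theta_i=+1$ with $\theta_i=-1$ when all of $u$ is averaged out.

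Condition on the other coordinates of $\theta$, on the domain labels, and on the cell (if any) containing each observation. The law of this information does not depend on $(\theta_i,u)$. Different cells are then independent. Only the $k/N$ cells assigned to cube $i$ depend on $\theta_i$.

Consider one such cell, containing $\ell$ observations from the domains $s>r$. Let $\nu$ be the conditional law of one observation when $\sigma=0$. Given $\theta_i=\pm1$, the joint density with respect to $\nu^{\otimes\ell}$ is

$$g_\pm=\frac12\prod_{m=1}^\ell(1+\zeta_\pm(x_m))+\frac12\prod_{m=1}^\ell(1-\zeta_\pm(x_m)),$$

where $\int\zeta_\pm\,d\nu=0$, $|\zeta_\pm|\le\sigma/2$ and $|\zeta_+-\zeta_-|\le C\sigma b/t$.

The arithmetic–geometric mean inequality gives $g_-\ge(1-\sigma^2/4)^{\ell/2}$. When the products are expanded, odd orders cancel and terms from distinct subsets are orthogonal. Thus

$$\int(g_+-g_-)^2d\nu^{\otimes\ell}\le C\sum_{l\ge2}\binom\ell l\,l^2\Big(\frac{\sigma b}t\Big)^2\Big(\frac\sigma2\Big)^{2l-2}\le C\sigma^4\frac{b^2}{t^2}\,\ell(\ell-1)\Big(1+\frac{\sigma^2}4\Big)^\ell,$$

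where we used $\binom\ell l l^2\le2\ell(\ell-1)\binom{\ell-2}{l-2}$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $C\sigma^4(b/t)^2\ell(\ell-1)(1+\sigma^2)^\ell$.

The count $\ell$ is binomial with $n$ trials and success probability at most $1/k$. Therefore

$$\mathbb E[\ell(\ell-1)(1+\sigma^2)^\ell]\le4(n/k)^2e^{n\sigma^2/k}.$$

Summing over the $k/N$ cells bounds the divergence by $Cn^2\sigma^4(b/t)^2/(kN)\le Cc_1$. ∎

The next lemma says that a representation from which $z$ can be decoded on the base cannot be nearly uniform. It places no restriction on $\hat h$ off the base.

**Lemma 8.** *Let $\Theta:\mathbb R^r\to\mathbb R^r$ be a data-dependent map whose Lipschitz constant is bounded by a fixed constant. Put $f=\Theta\circ\hat h$ and*

$$\operatorname{err}=\int_{[0,1]^r}\min\{1,|f(z,0)-z|/t\}\,dz .$$

*There is $c_2>0$ such that, under either prior, $\mathbb E\operatorname{err}\le c_2$ implies $\mathbb E\mathcal W_1(\hat h_\#P,U)\ge c\sigma b$.*

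*Proof.* Put $\Delta_j(z)=\psi_j(z+be_1)-\psi_j(z-be_1)$ and $g_j=t^2\Delta_j/b$. Both are supported in $K_j$. They satisfy

$$|\Delta_j|\le Cb/t,\qquad|g_j|\le Ct,\qquad|\nabla g_j|\le C,\qquad\int g_j\Delta_j\ge cbt^r .$$

For the last bound, note that $y^{-2}\|\psi(\cdot+ye_1)-\psi(\cdot-ye_1)\|_2^2$ is continuous and positive on $(0,\frac14]$, with a positive limit at zero. It follows that

$$I_j:=\int g_j(f(z,0))\Delta_j(z)\,dz\ \ge\ cbt^r-Cb\int_{K_j}\min\{1,|f(z,0)-z|/t\}\,dz.\tag{18}$$

Let $\Xi_j=\int g_j(f)\,dP-\int g_j(\Theta)\,dU$. For every choice of signs, $\sum_j\pm g_j\circ\Theta$ is $C$-Lipschitz. Hence

$$\sum_j|\Xi_j|\le C\,\mathcal W_1(\hat h_\#P,U).\tag{19}$$

The pooled covariate law has the form

$$P=P_0+\kappa\sigma\sum_ju_j\,\nu_j^{\theta_{i(j)}},\qquad\kappa=(p-r)/p.$$

Here $P_0$ is fixed, and the signed measure $\nu_j^+-\nu_j^-$ has density $\Delta_j$ on the base. Put $I_j^\pm=\int g_j(f)\,d\nu_j^\pm$, so that $I_j^+-I_j^-=I_j$. Condition on the data, which fixes $f$ and $\Theta$.

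Under Prior I, the posterior is a product measure, and changing $\theta_{i(j)}$ alone changes $\Xi_j$ by $\pm\kappa I_j$. Thus $\mathbb E[|\Xi_j|\mid\text{data}]\ge\kappa\omega_j|I_j|$.

Under Prior II, the posterior of $u_j$ given $\theta$ and the other coordinates of $u$ depends on them only through $\theta_{i(j)}$. Changing $u_j$ alone changes $\Xi_j$ by $\pm2\kappa\sigma I_j^{\theta_{i(j)}}$. Therefore

$$\mathbb E[|\Xi_j|\mid\text{data}]\ge2\kappa\sigma\sum_{\vartheta=\pm}|I_j^\vartheta|\min_{v=\pm}\mathbb P(\theta_{i(j)}=\vartheta,\,u_j=v\mid\text{data})\ge2\kappa\sigma\omega_j|I_j| .$$

In either case, sum over $j$ and use (18), (19), Lemma 7 and $kt^r=2^{-r}$. This gives $C\,\mathbb E\mathcal W_1\ge\sigma b\,(c-C\,\mathbb E\operatorname{err})$. ∎

### B.3 Proofs of Theorem 1(b), Corollary 1 and Theorem 2

*Proof of Theorem 1(b).* Lemma 6 covers $\gamma\ge r$, so let $\gamma<r$ and $p>r$. Write $F_{1:r}$ for the matrix with rows $F_1,\dots,F_r$, and put $\Theta_0=(F_{1:r}^*)^{-1}\hat F_{1:r}$. This linear map has bounded norm. The first $r$ domains give

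$$D(\hat F,\hat h)\ge c\int|\Theta_0\hat h(z,0)-z|^2dz.\tag{20}$$

Apply Lemma 8 with $\Theta=\Theta_0$. If $\mathbb E\operatorname{err}>c_2$, then (20) gives $\mathbb ED\ge ct^2$. In all cases,

$$\mathbb E[D+\mathcal W_1]\ge c\min\{t^2,\sigma b\}.$$

Choose the parameters according to the value of $a$. The small constant $c$ in the table is chosen last.

| $a$ | Prior | order of $t$ | order of $N$ | $b$ | $\sigma$ |
|---|---|---|---|---|---|
| $a_2$ | I | $\epsilon^{1/2}$ | $\epsilon^{-r/2}$ | $c\epsilon$ | $1$ |
| $a_3$ | I | $\epsilon^{\gamma/r}$ | $\epsilon^{-\gamma}$ | $c\epsilon$ | $1$ |
| $a_4$ | II | $\epsilon^{1/2}$ | $\epsilon^{-\gamma}$ | $c\epsilon$ | $c$ |
| $a_5$ | II | $\epsilon^{1/2}$ | $\epsilon^{-\gamma/2}$ | $c\epsilon^{1/2}$ | $c\epsilon^{1/2}$ |

In the first two rows, take $2t=2^{-dl}$ and $\delta=2^{-rl}$ for a suitable integer $l$, so that $N=k$. Conditions (16) and (17) follow from $\gamma\ge r/2$ in the first row and from $\gamma<r/2$ in the others.

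Substituting $n=\epsilon^{-a}$ verifies $n(b/t)^2\le c_1k$ in the first two rows, and $n^2\sigma^4(b/t)^2\le c_1kN$ in the last two. It remains to check $n\sigma^2\le c_1k$ for Prior II.

- If $a=a_4$, then $a_4\ge a_3\ge1+\gamma$. Thus $2a_4=r/2+1+\gamma\le r/2+a_4$, so $a_4\le r/2$ and $n\lesssim k$.
- If $a=a_5$, then $a_5-1=(r+\gamma)/4\le r/2$, so $n\epsilon\lesssim k$.

In every row, $\sigma b\asymp\epsilon\lesssim t^2$. ∎

*Proof of Corollary 1.* The reciprocal of the exponent in (1) always exceeds $2+2\gamma$, and it equals $3+2\gamma$ when $\beta>2$. If $\gamma\ge r/2$, then $a\le1+\gamma$ and $r<r_0$.

If $\gamma<r/2$, then $\beta>2$ and $a_3<2+\gamma$. Moreover,

$$4(a_4-3-2\gamma)=r-10-6\gamma,\qquad4(a_5-3-2\gamma)=r-8-7\gamma .$$

So $a-(3+2\gamma)$ has the sign of $r-r_0$, and Theorem 1 applies. When $r>r_0$, any $\mu$ of order at most (1) is $o(n^{-1/a})$. ∎

*Proof of Theorem 2.* By the Arzelà–Ascoli theorem, the possible maps $f_0(z)=\Theta_0\hat h(z,0)$ form a relatively compact subset of $C^1$. Hence there is $c_3>0$ such that $\|f_0-\mathrm{id}\|_{L^2}\le c_3$ forces $f_0-\mathrm{id}$ to be $\frac12$-Lipschitz.

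On that event, $f_0$ has a 2-Lipschitz inverse on its image. Extend each coordinate of the inverse to $\mathbb R^r$ by McShane's formula, and let $\Theta$ be this extension composed with $\Theta_0$. Then $\operatorname{err}=0$. Off that event, take $\Theta=\Theta_0$. By (20) and Markov's inequality, $\mathbb E\operatorname{err}\le C\,\mathbb ED$. Lemma 8 now gives $\mathbb E[D+\mathcal W_1]\ge c\sigma b$, with no constraint involving $t^2$.

Use Prior II with

$$t\asymp n^{-1/a_0},\qquad N\asymp t^{-\min\{r,\gamma\}},\qquad N\le k,\qquad b=ct,\qquad\sigma=c .$$

Then $N^{-1/\gamma}\gtrsim t$ and $n\asymp\sqrt{kN}\le k$. Thus (16), (17) and both conditions of the prior hold for small $c$. This proves the lower bound.

Finally, let $r\ge5$ and $\gamma<2r-2$. If $\gamma\ge r$, then $a_0=r>a_1$. If $r/2\le\gamma<r$, then $a_0-a_2=(\gamma-2)/2>0$. If $\gamma<r/2$, then

$$a_0-a_3=\frac{(r-4)(r-\gamma)}{2r},\qquad a_0-a_4=\frac{r-2}4,\qquad a_0-a_5=\frac{r+\gamma-4}4$$

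are all positive. ∎

## C Results quoted in the proofs

**(C1)** (Kolmogorov and Tikhomirov, 1959.) For $0<b\le1$, the class $\mathcal H^\beta(B)$ has a sup-norm $b$-net of log-cardinality at most $Cb^{-d/\beta}$. Clipping is a contraction, so $\log|\mathcal N_b|\le Cb^{-\gamma}$.

**(C2)** (Talagrand, 1996.) The standard Gaussian law $G$ on $\mathbb R^r$ satisfies $\mathcal W_2^2(Q,G)\le2\,\mathrm{KL}(Q\|G)$ for every law $Q$. The coordinatewise Gaussian distribution function is a 1-Lipschitz bijection onto $(0,1)^r$ that carries $G$ to $U$. Hence every density $f$ on the cube satisfies $\mathcal W_2^2(f,U)\le2\int f\log f\le2\int(f-1)^2$.

**(C3)** (Agrawal, 2020, Theorem I.3.) If $\hat q$ is the empirical law of $n$ independent draws from a law $q$ on $k$ points, then $\mathbb E\exp\{n\,\mathrm{KL}(\hat q\|q)/2\}\le2^{k-1}$. We use this together with $H^2\le\mathrm{KL}$.

**(C4)** (Campbell's formula; Kingman, 1993.) For bounded $f$ and $A=\int f\,d(\Phi-nP)$, we have $\log\mathbb Ee^{A}=n\int(e^f-1-f)\,dP$. If $|f|\le M$ and $n\int f^2dP\le v$, it follows that $\mathbb Ee^{\theta A}\le e^{v\theta^2}$ for $|\theta|\le1/M$. Chernoff's bound then gives

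$$\mathbb P(|A|\ge y)\le2\exp\big(-\tfrac14\min\{y^2/v,\ y/M\}\big).$$

**(C5)** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12.) Suppose that the laws $Q_\theta$, $\theta\in\{\pm1\}^m$, satisfy $\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\frac12$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator of $\theta$ has worst-case expected Hamming error at least $m/4$.
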